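# Lower Bounds for Regularized Convex Minimization by Translating One Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Doikov's lower bound for deterministic first-order methods minimizing the sum of a convex function with $\nu$-Hölder continuous gradient and the $p$-th power of a norm. The bound is of order $k^{-p(1+3\nu)/(2(p-1-\nu))}$ after $k$ iterations. We recover it with the original constants, in the original range of dimensions, and with the estimate for the size of the solution. Our hard instances are the translates of one function, whose gradient is a multiple of the projection onto an $\ell_1$-ball. The oracle keeps a cube of possible translations, and each query reduces its dimension by one. The same proof covers regularization by $\ell_q$-norms.

## 1. Introduction

Since the work of Nemirovski and Yudin (1983), the usual way to prove a lower bound in convex optimization has been to design a *resisting oracle*, which delays the choice of the objective until the method has made its queries. Guzmán and Nemirovski (2015) adapted this technique to functions with Hölder continuous gradient. Their oracle builds a maximum of affine forms, adding one form per query, and answers according to a *local smoothing* of that maximum.

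Doikov (2022) applied their construction to the composite problem
$$
\min_{x\in\mathbb R^n}\Bigl\{\,F(x)\;\stackrel{\rm def}{=}\;f(x)+\frac{\sigma}{p}\|x\|^p\,\Bigr\}. \tag{1}
$$
Here $p\ge 2$, $\sigma>0$, and $\|\cdot\|$ is the Euclidean norm. The function $f$ is convex and differentiable, and for given $\nu\in[0,1]$ and $H_\nu>0$ it satisfies
$$
\|\nabla f(x)-\nabla f(y)\|\;\le\;H_\nu\|x-y\|^\nu,\qquad x,y\in\mathbb R^n. \tag{2}
$$
For $\nu=1$, his theorem gives the order $k^{-6}$ when $p=3$ and $k^{-4}$ when $p=4$. These are the rates of the restarted Fast Gradient Method (Roulet and d'Aspremont, 2017).

We work in the same model. An algorithm knows the regularizer, and consists of arbitrary deterministic mappings $A_0,A_1,\dots$ that generate the points
$$
x_1=A_0(\varnothing),\qquad x_{k+1}=A_k\bigl(\mathcal I(x_1),\dots,\mathcal I(x_k)\bigr),\qquad \mathcal I(x)=\{f(x),\nabla f(x)\}.
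$$
The points may lie anywhere in $\mathbb R^n$. The output of a $T$-step algorithm is $x_T$.

Local smoothing remains the standard route to bounds of this type. It underlies the composite lower bounds of Diakonikolas and Guzmán (2021), and the deterministic first-order bounds over the $\ell_1$-ball of Loginov et al. (2026). Berg Thomsen and Doikov (2024) obtained the lower bound for (1) with a quadratic $f$, but only for $\nu=1$ and in about twice the dimension.

In this paper, we fix the shape of $f$ in advance and hide only the position $z$ of its minimum. Since $f\ge0$ and $f(z)=0$, the single inequality $F^*\le F(z)$ bounds both the optimal value and the solution of (1). It remains to keep the algorithm away from $z$, which takes one induction. The table compares the two proofs.

| Task | Doikov (2022) | This paper |
|---|---|---|
| Hard function | smoothed maximum that grows with each query | translate of a fixed function |
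| Consistency of the oracle | locality of smoothing, and agreement of partial maxima on balls around past queries | nested cubes, and zero entries of a projection |
| Bound on $F^*$ | solving an auxiliary problem | $F^*\le F(z)$ |
| Bound on the solution | two-sided comparison with that problem, and uniform convexity of the regularizer | $F^*\le F(z)$ |
| Parameters | three, found from coupled equations | one length scale |

Several ingredients come from earlier work. Selecting the largest unused coordinate of the query, with a fixed decrement at each step, is the rule of Guzmán and Nemirovski (2015), who follow Nemirovski and Yudin (1983). Nested boxes are a classical device for resisting oracles (see Nesterov, 2018, Section 3.2, and the recent preprint arXiv:2612.37288). Our function is the Moreau envelope of a multiple of the $\ell_\infty$-norm, written in the dual form of Nesterov (2005), so it is a relative of the smoothed maximum.

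Ma and Chen (2026) used functions whose gradient is a projection onto a polytope as hard instances for gradient descent with prescribed steps. Drori (2017) analysed his worst-case function through the form of optimal weights in a simplex. Loginov et al. (2026) used a randomly shifted smoothed maximum against randomized methods. Our contribution is the resulting direct proof of Doikov's theorem.

Section 2 introduces the function. We prove the lower bound in Section 3 and extend it to $\ell_q$-norms in Section 4. Section 5 comments on the scope of the argument.

## 2. Projection onto the $\ell_1$-Ball

We write $w^{(i)}$ for the coordinates of $w\in\mathbb R^n$ and $e_i$ for the standard basis vectors. Given $\delta>0$, let $B=\{u\in\mathbb R^n:\|u\|_1\le\delta\}$ and
$$
h(w)\;\stackrel{\rm def}{=}\;\max_{u\in B}\Bigl\{\langle u,w\rangle-\frac12\|u\|^2\Bigr\}. \tag{3}
$$
The expression in braces equals $\frac12\|w\|^2-\frac12\|u-w\|^2$. Hence the maximizer is unique: it is the Euclidean projection of $w$ onto $B$, denoted by $\pi(w)$. Clearly $h(0)=0$, and the trial points $u=0$ and $u=\pm\delta e_i$ give
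$$
h(w)\ge0,\qquad h(w)\;\ge\;\delta|w^{(i)}|-\frac{\delta^2}{2},\qquad 1\le i\le n. \tag{4}
$$

We need two elementary facts, each proved in a few lines in the Appendix.

**Lemma 1.** *The function $h$ is convex and differentiable, with $\nabla h=\pi$. For every $\nu\in[0,1]$,*
$$
\|\nabla h(v)-\nabla h(w)\|\;\le\;(2\delta)^{1-\nu}\|v-w\|^\nu,\qquad v,w\in\mathbb R^n.
$$

The second fact is a form of the familiar sparsity of projections onto $B$ (see Duchi et al., 2008).

**Lemma 2.** *If $|w^{(j)}|\le|w^{(i)}|-\delta$ for some indices $i$ and $j$, then $\pi(w)^{(j)}=0$.*

## 3. Lower Complexity Bound

Fix $p\ge2$, $\sigma>0$, $H_\nu>0$, and $\nu\in[0,1]$ with $\nu<p-1$.

**Theorem 3** (Doikov, 2022). *Let $1\le T\le n$. For every $T$-step algorithm, there is a convex differentiable $f$ satisfying (2) for which problem (1) has*
$$
F(x_T)-F^*\;\ge\;\Bigl(\frac{p-1}{p}\Bigr)^{\frac{(p-1)(1+\nu)}{p-1-\nu}}\Bigl(\frac12\Bigr)^{\frac{(2p-1)(1+\nu)}{p-1-\nu}}\left(\frac{H_\nu}{\sigma^{\frac{1+\nu}{p}}\,T^{\frac{1+3\nu}{2}}}\right)^{\frac{p}{p-1-\nu}} \tag{5}
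$$
*and*
$$
\|x^*\|\;\le\;\bigl(3(p-1)2^{p-3}\bigr)^{\frac1p}\left(\frac12\Bigl(\frac{p-1}{4p}\Bigr)^{\nu}\frac{H_\nu}{\sigma\,T^{\frac{1+3\nu}{2}}}\right)^{\frac1{p-1-\nu}}. \tag{6}
$$

**Proof.** Let $R$ be the second factor in (6), so that
$$
\sigma R^{\,p-1-\nu}\;=\;\frac12\Bigl(\frac{p-1}{4p}\Bigr)^{\nu}\frac{H_\nu}{T^{(1+3\nu)/2}}\;\le\;\frac{H_\nu}{2^{1+\nu}\,T^{(1+3\nu)/2}}. \tag{7}
$$
Collecting the powers of $\frac{p-1}{p}$ and $\frac12$ shows that the right-hand side of (5) equals $\frac{p-1}{2p}\sigma R^p$. The first factor in (6) exceeds $1$. It therefore suffices to prove
$$
F(x_T)-F^*\;\ge\;\frac{p-1}{2p}\,\sigma R^p\qquad\text{and}\qquad\|x^*\|\le R. \tag{8}
$$

Consider the translates
$$
\boxed{\;f_z(x):=H_\nu(2\delta)^{\nu-1}\,h(x-z),\qquad \delta:=\frac{R}{4T^{3/2}}\;}
$$
By Lemma 1, every $f_z$ is convex and differentiable and satisfies (2).

*Choice of $z$.* Put $r_t=(4T-t)\delta$. We construct cubes $Q_0\supset Q_1\supset\dots\supset Q_T$ with two properties:

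- In $Q_t$, there are $T-t$ *free* coordinates, each ranging over $[-r_t,r_t]$. The other coordinates are fixed.
- The first $t$ queries of the algorithm, and the answers to them, are the same for all $f_z$ with $z\in Q_t$.

Start from $Q_0=[-r_0,r_0]^T\times\{0\}^{n-T}$. Every $z\in Q_0$ has $\|z\|\le r_0\sqrt T=R$.

Suppose that $Q_{t-1}$ is constructed, where $1\le t\le T$. Then the query $x_t$ is the same for all $z\in Q_{t-1}$. Let $i$ be a free index with the largest $|x_t^{(i)}|$, and let $J$ be the set of the other free indices. To obtain $Q_t$, fix $z^{(i)}$ at an endpoint of $[-r_{t-1},r_{t-1}]$ farthest from $x_t^{(i)}$, and restrict the coordinates in $J$ to $[-r_t,r_t]$.

Take any $z\in Q_t$ and put $w=x_t-z$. For all $j\in J$,
$$
|w^{(j)}|\;\le\;|x_t^{(j)}|+r_t\;\le\;|x_t^{(i)}|+r_{t-1}-\delta\;=\;|w^{(i)}|-\delta .
$$
By Lemma 2, adding the constraints $u^{(j)}=0$, $j\in J$, to problem (3) changes neither its value $h(w)$ nor its unique maximizer $\nabla h(w)$. The constrained problem involves only the coordinates of $z$ outside $J$, and these are fixed in $Q_t$. So the answer at $x_t$ is the same for all $z\in Q_t$. The earlier answers agree because $Q_t\subset Q_{t-1}$. This completes the induction.

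*The residual.* The cube $Q_T$ is a single point $z$, and we take $f=f_z$. For the index $i$ chosen at the last step, $|x_T^{(i)}-z^{(i)}|\ge r_{T-1}=(3T+1)\delta$. Thus $h(x_T-z)\ge3T\delta^2$ by (4), and
$$
F(x_T)\;\ge\;f(x_T)\;\ge\;\frac34\,TH_\nu(2\delta)^{1+\nu}\;=\;\frac34\cdot\frac{H_\nu R^{1+\nu}}{2^{1+\nu}\,T^{(1+3\nu)/2}}\;\overset{(7)}{\ge}\;\frac34\,\sigma R^p. \tag{9}
$$
Since $f\ge0$, the function $F$ is coercive and has a minimizer $x^*$. Using also $f(z)=0$, we get
$$
\frac\sigma p\|x^*\|^p\;\le\;F^*\;\le\;F(z)\;=\;\frac\sigma p\|z\|^p\;\le\;\frac\sigma pR^p. \tag{10}
$$
Hence $\|x^*\|\le R$ and $F(x_T)-F^*\ge\bigl(\frac34-\frac1p\bigr)\sigma R^p$. Finally, $\frac34-\frac1p\ge\frac{p-1}{2p}$ for $p\ge2$, which gives (8). $\square$

## 4. Non-Euclidean Regularizers

The norm in the regularizer entered the proof only through the size of $Q_0$. We can therefore treat in the same way the problem
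$$
\min_{x\in\mathbb R^n}\Bigl\{\,F(x)\;\stackrel{\rm def}{=}\;f(x)+\frac\sigma p\|x\|_q^p\,\Bigr\},\qquad q\ge1. \tag{11}
$$
The parameters are as in Section 3, and condition (2) still refers to the Euclidean norm.

**Theorem 4** (Doikov, 2022). *Let $1\le T\le n$. For every $T$-step algorithm, there is a convex differentiable $f$ satisfying (2) for which problem (11) has*
$$
F(x_T)-F^*\;\ge\;\Bigl(\frac{p-1}{p}\Bigr)^{\frac{(p-1)(1+\nu)}{p-1-\nu}}\Bigl(\frac12\Bigr)^{\frac{(2p-1)(1+\nu)}{p-1-\nu}}\left(\frac{H_\nu}{\sigma^{\frac{1+\nu}{p}}\,T^{\frac{1+\nu+\nu q}{q}}}\right)^{\frac{p}{p-1-\nu}}.
$$

**Proof.** Define $R$ by (7) with $T^{(1+\nu+\nu q)/q}$ in place of $T^{(1+3\nu)/2}$. The claimed lower bound is again $\frac{p-1}{2p}\sigma R^p$. Take
$$
\boxed{\;\delta:=\frac{R}{4T^{1+1/q}}\;}
$$
and construct $z$ as before. Then $\|z\|_q\le r_0T^{1/q}=R$, so (10) holds with the $\ell_q$-norm. Since $(1+\nu)(1+\frac1q)-1=\frac{1+\nu+\nu q}{q}$, the chain (9) holds with the new power of $T$. Together they give $F(x_T)-F^*\ge\bigl(\frac34-\frac1p\bigr)\sigma R^p\ge\frac{p-1}{2p}\sigma R^p$. $\square$

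## 5. Discussion

The proof shows that the lower bounds persist when the algorithm knows $f$ up to a translation. It may even know that the first $T$ coordinates of $z/\delta$ are a signed permutation of $(3T+1,\dots,4T)$ and that the others vanish. Moreover, since (10) does not use uniform convexity, it gives $\|x^*\|_q\le R$ for every solution of the instance in Theorem 4, including the case $q=1$.

Like the original theorems, our argument concerns deterministic methods, the first-order oracle, and smoothness in the Euclidean norm. The framework of Guzmán and Nemirovski (2015) also handles arbitrary local oracles and smoothness in other norms, which we have not considered.

## Appendix A. Properties of the Projection

Both proofs use the first-order optimality condition for problem (3):
$$
\langle w-\pi(w),\,u-\pi(w)\rangle\;\le\;0,\qquad u\in B. \tag{12}
$$

### A.1. Proof of Lemma 1

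Write (12) with $u=\pi(v)$, and add the same inequality with $v$ and $w$ exchanged. This gives $\|\pi(v)-\pi(w)\|^2\le\langle\pi(v)-\pi(w),v-w\rangle$. Since the Euclidean diameter of $B$ is $2\delta$, we obtain
$$
\|\pi(v)-\pi(w)\|\;\le\;\min\{2\delta,\|v-w\|\}\;\le\;(2\delta)^{1-\nu}\|v-w\|^\nu .
$$
The function $h$ is convex as a maximum of affine functions. Using $\pi(w)$ as a trial point for $h(v)$, and $\pi(v)$ as a trial point for $h(w)$, we get
$$
0\;\le\;h(v)-h(w)-\langle\pi(w),v-w\rangle\;\le\;\langle\pi(v)-\pi(w),v-w\rangle\;\le\;\|v-w\|^2 .
$$
Hence $h$ is differentiable and $\nabla h=\pi$. $\square$

### A.2. Proof of Lemma 2

Let $y=\pi(w)$ and $m=|y^{(j)}|$. Choose $s\in\{-1,1\}$ with $sw^{(i)}=|w^{(i)}|$. The point $u=y-y^{(j)}e_j+sm\,e_i$ satisfies $\|u\|_1\le\|y\|_1$, so it belongs to $B$. By (12),
$$
0\;\ge\;\langle w-y,\;sm\,e_i-y^{(j)}e_j\rangle\;\ge\;m\bigl(|w^{(i)}|-|w^{(j)}|-|y^{(i)}|\bigr)+m^2\;\ge\;m^2,
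$$
where the last step uses $|w^{(i)}|-|w^{(j)}|\ge\delta\ge|y^{(i)}|$. Therefore $m=0$. $\square$
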